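# Rotation-Invariant Fluctuations of the HDLSS Geometric Representation: A Classification from Eight Observations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For high-dimension, low-sample-size (HDLSS) data, the dual sample covariance matrix is often close to a multiple of the centering matrix. Its eigenvectors are then decided by the fluctuation around that multiple. We ask which fluctuations have no preferred direction. Suppose that $n\ge 8$ observations are i.i.d. and that the dual matrix, after a deterministic shift and rescaling, has a limit law as the dimension grows. We show that this law is rotation invariant if and only if it is the centered version of a scalar matrix plus a Gaussian orthogonal matrix ensemble plus a weighted series of independent Gaussian rank-one terms. No moment condition or independence between variables is needed. The proof shows that, for a dissociated exchangeable array, invariance of one $8\times8$ corner forces the form previously derived from invariance of all corners. If the principal component scores have bounded fourth moments and the scale is no finer than $\{\mathrm{tr}(\Sigma^2)\}^{1/2}$, the weights are limits of the rescaled population eigenvalues and the corresponding scores are asymptotically normal. The classification is false for $n=3$. The cases $4\le n\le7$ remain open.

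**Keywords:** Dual space, Exchangeable array, HDLSS, Noise-reduction methodology, Orthogonal invariance.

## 1. Introduction

In HDLSS asymptotics, the dimension $p$ grows while the sample size $n$ stays fixed. Hall et al. (2005), Ahn et al. (2007), Jung and Marron (2009) and Yata and Aoshima (2012) found conditions under which the sample then approaches a regular simplex. Ishii et al. (2014) treated an unknown mean in the dual space. Under their conditions the nonzero dual eigenvalues become equal, and the dual eigenvectors are left undetermined on the unit sphere orthogonal to $(1,\dots,1)^T$. Their Figure 2.1, drawn for three Gaussian observations, shows the eigenvectors scattered around a circle.

For Gaussian data that picture is rotationally symmetric. What does the symmetry tell us when it holds only in the limit? The question concerns the fluctuation around the geometric representation. Characterizations of the normal law by symmetry of a sample, such as that of Zinger and Linnik (1964), do not answer it. A magnified fluctuation need not be a Gram matrix at all: it can come from an arbitrary dissociated exchangeable array.

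Two classical results classify invariant random matrices, but each needs a hypothesis that is unavailable here. Porter and Rosenzweig (1960) assumed independent entries; see Bonnin (2025) for a recent extension. Aldous (1981), Kallenberg (1988) and, in the Hermitian case, Olshanski and Vershik (1996) assumed invariance of every finite corner of an infinite array. We show that a single corner of order eight is enough. To our knowledge, no finite order was previously known to suffice. The result is analogous to the theorem of Chung et al. (1989) that edge and four-cycle densities force a graph to be quasi-random.

Let $X=[x_1,\dots,x_n]$ have i.i.d. columns in $\mathbb R^p$, with a distribution that may depend arbitrarily on $p$. Put
$$P_n=I_n-\mathbf 1_n\mathbf 1_n^T/n,\qquad S_D=(n-1)^{-1}P_nX^TXP_n,$$
and let $R_n=\{e\in\mathbb R^n: e^T\mathbf 1_n=0,\ \|e\|=1\}$. When second moments exist, $\mu$ and $\Sigma$ denote the mean and the covariance matrix, and $\lambda_1\ge\dots\ge\lambda_p$ are the eigenvalues of $\Sigma$. We write $z_{lj}$ for the $l$th standardized principal component (PC) score of $x_j$. Convergence in distribution as $p\to\infty$ is written $\Rightarrow$.

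Section 2 gives the classification. Section 3 applies it to the PC scores and to the noise-reduction (NR) estimator of $\lambda_1$. Section 4 shows what goes wrong with three observations. The proofs are in the Appendix.

## 2. Geometric Representations under Magnification

### 2.1 Possible Limits

Ishii et al. (2014) proved that $(n-1)S_D/\mathrm{tr}(\Sigma)\to P_n$ in probability under the conditions

**(A-i)** $\mathrm{tr}(\Sigma^2)/\mathrm{tr}(\Sigma)^2\to0$;

**(A-ii)** $\mathrm{Var}(\|x_1-\mu\|^2)/\mathrm{tr}(\Sigma)^2\to0$.

To magnify the error, take constants $b_p\in\mathbb R$ and $c_p>0$ and define
$$M_{n,p}=\{(n-1)S_D-b_pP_n\}/c_p .$$
On $\mathbf 1_n^\perp$, this matrix has the same eigenvectors as $S_D$. Our basic condition is

**(C)** $M_{n,p}\Rightarrow M$ for some random matrix $M$.

We call $M$ *round* if $QMQ^T\overset d=M$ for every orthogonal $Q$ with $Q\mathbf 1_n=\mathbf 1_n$. When the eigenvalues on $\mathbf 1_n^\perp$ are distinct, this says that the eigenvectors, taken up to sign, form a uniformly distributed frame in $R_n$ that is independent of the eigenvalues.

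A symmetric random array $A=(A_{ij})_{i,j\ge1}$ is *exchangeable* if its law is invariant under finite permutations of the indices. It is *dissociated* if its principal subarrays on disjoint index sets are independent. By the Aldous–Hoover theorem (see Kallenberg, 2005, Chapter 7), an array with both properties has the same law as one of the form
$$A_{ij}=f(U_i,U_j,U_{ij})\quad(i\ne j),\qquad A_{ii}=f_0(U_i).\tag{2.1}$$
Here $U_i$ and $U_{ij}=U_{ji}$ are i.i.d. uniform on $[0,1]$, and $f$ is symmetric in its first two arguments. The theorem allows entries in any Polish space. We write $A^{[n]}$ for the leading $n\times n$ corner.

The geometric representation puts no further restriction on the fluctuation.

**Proposition 2.1.** *For every array (2.1), there are populations satisfying (A-i) and (A-ii), and constants $b_p,c_p$, such that $M_{n,p}\Rightarrow P_nA^{[n]}P_n$ for every $n\ge2$.*

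### 2.2 When $\mu$ Is Unknown

Let $G$ be an infinite Gaussian orthogonal ensemble (GOE) array. Thus its entries on and above the diagonal are independent centered normal variables, with variance 2 on the diagonal and 1 elsewhere. Let $g_{li}$ be i.i.d. $N(0,1)$ and independent of $G$. Take $\gamma\in\mathbb R$, $\sigma\ge0$, and an at most countable family of nonzero real weights with $\sum_l\rho_l^2<\infty$. Define
$$\Gamma_{ij}=\gamma\delta_{ij}+\sigma G_{ij}+\sum_l\rho_l(g_{li}g_{lj}-\delta_{ij}).\tag{2.2}$$

**Theorem 2.1.** *Assume (C) for one $n\ge8$. Then $M$ is round if and only if*
$$M\overset d=P_n\Gamma^{[n]}P_n$$
*for an array (2.2). In that case $\gamma$, $\sigma$ and the weights, counted with multiplicity, are unique. Moreover, $M_{N,p}\Rightarrow P_N\Gamma^{[N]}P_N$ for every sample size $N\ge2$.*

Theorem 2.1 assumes neither (A-i) nor (A-ii), and it holds at every scale $c_p$. It rests on the following result about arrays.

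**Theorem 2.2.** *Let $A$ have the form (2.1), and suppose that $P_8A^{[8]}P_8$ is round. Then, almost surely,*
$$A_{ij}=\alpha(U_i)+\alpha(U_j)+\Gamma_{ij}\qquad(i,j\ge1)$$
*for a measurable function $\alpha$ and an array $\Gamma$ of the form (2.2). If the law of $A^{[8]}$ is invariant under all orthogonal conjugations, then $\alpha=0$.*

**Remark 2.1.** Every limit (2.2) with positive weights is attained by Gaussian populations. Let the eigenvalues be the first $k\le p/2$ weights, with $k$ eventually exhausting them, together with $p-k$ copies of $\sigma/\sqrt{p-k}$. Then take $b_p=\mathrm{tr}(\Sigma)-\gamma$ and $c_p=1$. Negative weights also occur, by Proposition 2.1. Section 3 gives conditions that exclude them.

### 2.3 When $\mu$ Is Known

Take $\mu=0$, so that the dual matrix needs no centering.

**Corollary 2.1.** *Let $n\ge8$ and assume $(X^TX-b_pI_n)/c_p\Rightarrow M_o$. The law of $M_o$ is invariant under all orthogonal conjugations if and only if $M_o\overset d=\Gamma^{[n]}$ for an array (2.2).*

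## 3. Largest Eigenvalue and Principal Component Scores

The parameters in (2.2) can be identified with features of the population under the following condition.

**(D)** The fourth moments of the scores $z_{l1}$ are uniformly bounded, and $\mathrm{tr}(\Sigma^2)=O(c_p^2)$.

**Theorem 3.1.** *Let $n\ge8$, assume (C) and (D), and suppose that $M$ is round. Then all weights are positive. List them in decreasing order, followed by zeros if there are finitely many. It holds that*
$$\frac{\lambda_l}{c_p}\to\rho_l\ \text{ for each fixed } l,\qquad \sigma^2+\sum_l\rho_l^2\le\liminf_{p\to\infty}\frac{\mathrm{tr}(\Sigma^2)}{c_p^2}.$$
*Furthermore, $(z_{11},\dots,z_{L1})^T\Rightarrow N_L(0,I_L)$ whenever $\rho_L>0$.*

In this setting, Remark 2.1 shows that a round limit is always the limit for some sequence of Gaussian populations. The scores were allowed arbitrary dependence. Their asymptotic joint normality is a conclusion.

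With $\hat\lambda_1$ the largest eigenvalue of $S_D$, the NR estimator is
$$\tilde\lambda_1=\hat\lambda_1-\frac{\mathrm{tr}(S_D)-\hat\lambda_1}{n-2}.$$
Ishii et al. (2014) derived its chi-square limit from three assumptions. The first is

**(A-iii)** $\sum_{l\ge2}\lambda_l^2/\lambda_1^2\to0$.

The other two are normality of the first scores and $\mathrm{Var}(\sum_{l\ge2}\lambda_lz_{l1}^2)=o(\lambda_1^2)$. Weak forms of these two are together equivalent to roundness.

**Corollary 3.1.** *Let $n\ge8$. Assume (A-iii), and assume (C) and (D) with $c_p=\lambda_1$. Then $M$ is round if and only if*

1. *$z_{11}\Rightarrow N(0,1)$, and*
2. *$(\sum_{l\ge2}\lambda_lz_{l1}^2-b_p)/\lambda_1$ converges in probability to a constant.*

*In that case $(n-1)\tilde\lambda_1/\lambda_1\Rightarrow\chi^2_{n-1}$.*

## 4. Three Observations

We return to the setting of Figure 2.1 in Ishii et al. (2014), but allow non-Gaussian variables.

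**Proposition 4.1.** *Suppose that $z_{11},\dots,z_{p1}$ are independent, and that their fourth powers are uniformly integrable over $l$ and $p$. Assume*
$$\frac{\lambda_1^2}{\mathrm{tr}(\Sigma^2)}\to0,\qquad \frac{\sum_l\lambda_l^2\{E(z_{l1}^4)-3\}}{\mathrm{tr}(\Sigma^2)}\to\kappa .$$
*Then (C) holds with $b_p=\mathrm{tr}(\Sigma)$ and $c_p=\{\mathrm{tr}(\Sigma^2)\}^{1/2}$, and the following statements hold.*

1. *For $n\ge4$, $M$ is round if and only if $\kappa=0$.*
2. *For $n=3$, $M$ is round for every $\kappa$, and the first dual eigenvector is asymptotically uniform on $R_3$, up to sign. If $\kappa\ne0$, however, $M$ is not of the form $P_3\Gamma^{[3]}P_3$.*

Thus i.i.d. uniform or Laplace variables fill the circle in that figure just as evenly, in the limit, as normal variables do. In particular, Theorem 2.1 fails for $n=3$.

**Remark 4.1.** The last assertion of Theorem 2.2 also fails for corners of order three. Let $s_i,s_i'$ be independent fair signs. In a GOE array, replace the signs of the off-diagonal entries by conditionally independent signs with means $(s_is_j-s'_is'_j)/2$. The product of the new signs has mean zero along an edge, a two-edge path and a triangle. Hence the $3\times3$ corner is still GOE. Along a four-cycle the mean is $1/8$, so the whole array is not GOE. Since the law of a diagonal entry determines the parameters in (2.2), the array is not of that form either.

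The least sample size for which Theorem 2.1 holds therefore lies between 4 and 8. We have not determined it.

## Appendix

Normal laws are allowed to have variance zero. We use Cramér's theorem, that independent summands of a normal variable are normal. We also use Marcinkiewicz's theorem, that a law with all moments finite and only finitely many nonzero cumulants is normal. Finally, we need the following form of Beurling's uncertainty principle.

**Theorem A** (Bonami et al., 2003, Theorem 1.1). *Let $0\ne f\in L^2(\mathbb R)$ and $\hat f(t)=\int e^{itx}f(x)\,dx$. If*
$$\iint \frac{|f(x)||\hat f(t)|e^{|xt|}}{(1+|x|+|t|)^{N}}\,dx\,dt<\infty,$$
*then $f(x)$ is $e^{-cx^2}$, with $c>0$, times a polynomial of degree less than $(N-1)/2$.*

The next lemma is related to the characterization of Zinger and Linnik (1964). Mellin transforms were connected with Beurling's principle by Hedenmalm (2012).

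**Lemma A.1.** *Let $\nu$ be a random probability measure on $\mathbb R$. Given $\nu$, let $\xi_1,\dots,\xi_4$ be i.i.d. with law $\nu$. If $(\xi_1-\xi_2,\xi_3-\xi_4)$ has a rotation-invariant law, then $\nu$ is almost surely normal.*

*Proof.* Put $y=\xi_1-\xi_2$ and $y'=\xi_3-\xi_4$. Invariance gives $P(y=0,\ y'\ne0)=0$, so $P(y=0\mid\nu)\in\{0,1\}$ almost surely. Where this probability is 1, $\nu$ is a point mass. The complementary event agrees almost surely with $\{(y,y')\ne0\}$, so conditioning on it preserves the hypotheses. We may therefore assume that $y/y'$ is standard Cauchy. Then
$$E|y/y'|^s=1/\cos(\pi s/2),\qquad 0<s<1 .$$

Let $\eta$ be the conditional law of $y$. Its characteristic function is $\psi=|\hat\nu|^2\ge0$. Almost surely,
$$\int_0^\infty t^{s-1}\psi(t)\,dt=\Gamma(s)\cos(\pi s/2)\int|x|^{-s}\eta(dx),$$
where $\Gamma(s)$ is the gamma function. To verify this, insert $e^{-\varepsilon t}$ on the left. The result is $\Gamma(s)\int \mathrm{Re}(\varepsilon-ix)^{-s}\eta(dx)$, and monotone and dominated convergence apply as $\varepsilon\downarrow0$.

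Conditional independence of $y$ and $y'$ now gives
$$E\int\!\!\int_0^\infty(|x|t)^s\psi(t)\frac{dt}{t}\,\eta(dx)=\Gamma(s),\qquad0<s<1.$$
By uniqueness of Mellin transforms, the averaged image of the positive measure $\psi(t)t^{-1}dt\,\eta(dx)$ under $r=|x|t$ is $e^{-r}dr/r$. Integrating $re^r/(1+r)^2$, we find that almost surely
$$\int\!\!\int_0^\infty\frac{|x|e^{|x|t}}{(1+|x|t)^2}\,\psi(t)\,dt\,\eta(dx)<\infty .\tag{A.1}$$

Fix such a $\nu$, and choose $x_0>0$ with $\eta(|x|>2x_0)>0$. From (A.1), $\int\psi(t)e^{x_0|t|}dt<\infty$. Hence $\eta$ has a bounded density $f$, and the integral in Theorem A converges over $|x|\le x_0$. For $|x|>x_0$ and $t>0$,
$$|x|(1+|x|t)^{-2}\ge c\,(1+|x|+t)^{-3}$$
with $c>0$ depending only on $x_0$. Thus Theorem A applies with $N=3$, and $\eta$ is normal. Cramér's theorem shows that $\nu$ is normal. ∎

**Proof of Theorem 2.2.** A *contrast* is a finitely supported vector whose entries sum to zero. A *pair contrast* is one of the form $(e_i-e_j)/\sqrt2$, where the $e_i$ are coordinate vectors. Write $A(a,b)=\sum a_ib_jA_{ij}$. Roundness and exchangeability give the following property.

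> **(R)** If $a_1,\dots,a_k$ are orthonormal contrasts supported together on at most eight indices, then the law of $(A(a_r,a_s))_{r,s\le k}$ depends only on $k$.

*Step 1. Passing from eight indices to arbitrarily many.* Let $b$ be a unit contrast with support $J$. Given $(U_j)_{j\in J}$, the variables $A(e_i,b)$, $i\notin J$, are i.i.d. Call $b$ *good* if their conditional law is almost surely normal. If $b$ is good, then $A(a,b)$ has the same law for all unit contrasts $a$ supported outside $J$.

Take pair contrasts $u,v$ on four distinct indices outside $J$, and put $a_\theta=u\cos\theta+v\sin\theta$. By the Cramér–Wold device and Lemma A.1, $b$ is good as soon as the law of $A(a_\theta,b)$ does not depend on $\theta$. By (R), this holds when $|J|\le4$.

Now let $J$ be arbitrary, and take a pair contrast $v'$ on two further indices. Both $a_\theta$ and $v'$ are good. By symmetry of $A$,
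$$A(b,a_\theta)\overset d=A(v',a_\theta)=A(a_\theta,v')\overset d=A(u,v').$$
The right side does not depend on $\theta$. Hence **every unit contrast is good**, and
$$A(a,b)\overset d=A(u,v)\quad\text{for all unit contrasts } a,b \text{ with disjoint supports.}\tag{A.2}$$

*Step 2. A square-integrable kernel.* Take pair contrasts $u_1,v_1,u_2,v_2,\dots$ with disjoint supports, and put $C_{ik}=A(u_i,v_k)$. Let $s_i,s'_k$ be independent fair signs, independent of $A$. By (A.2),
$$T_N=N^{-1}\sum_{i,k\le N}s_is'_kC_{ik}\overset d=C_{11}.$$
Given $A$, the second moment of $T_N$ is $V_N=N^{-2}\sum C_{ik}^2$, and its fourth moment is at most $9V_N^2$. The Paley–Zygmund inequality yields $P(T_N^2\ge V_N/2\mid A)\ge1/36$.

For each $L$, the average of $\min(C_{ik}^2,L)$ has variance $O(1/N)$. So if $E(C_{11}^2)=\infty$, then $V_N\to\infty$ in probability. This would give $P(C_{11}^2\ge L)\ge1/36$ for every $L$, which is impossible. Consequently,
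$$A_{13}-A_{14}-A_{23}+A_{24}\in L^2 .$$

Given $U_1,\dots,U_4$, the four terms are independent. Each therefore has a finite conditional variance, and this variance is integrable. Define
$$W(U_i,U_j)=E(A_{ij}\mid U_i,U_j),\qquad \varepsilon_{ij}=A_{ij}-W(U_i,U_j)\qquad(i\ne j).$$
Then $\varepsilon_{ij}$ is square integrable. So is the rectangular difference
$$W(x,y)-W(x,y')-W(x',y)+W(x',y').$$
Let $K(x,y)$ be the integral of this difference over $x',y'$. The kernel $K$ is symmetric and square integrable, satisfies $\int K(x,y)dy=0$, and has the same rectangular differences as $W$. It follows that $W(x,y)=\alpha(x)+\alpha(y)+K(x,y)$ almost everywhere, for some measurable $\alpha$.

The spectral theorem gives
$$K(x,y)=\sum_l\rho_l\phi_l(x)\phi_l(y),\qquad \rho_l\ne0,\quad \sum_l\rho_l^2<\infty,$$
where the $\phi_l$ are orthonormal with mean zero. Any such eigenbasis may be used below. Put $g_{li}=\phi_l(U_i)$.

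*Step 3. The off-diagonal entries.* Let $\mathcal U$ be generated by $U_2,U_3,\dots$, and put $Y_j=K(U_1,U_j)+\varepsilon_{1j}$ for $j\ge2$. By Step 1, almost surely all rational contrasts of the $Y_j$ are normal given $\mathcal U$. They therefore form a conditionally Gaussian family. The strong law, applied given $U_1$, shows that almost surely
$$\frac1N\sum_{j=2}^{N+1}Y_j\to0,\qquad \frac1N\sum_{j=2}^{N+1}\phi_l(U_j)Y_j\to\rho_lg_{l1}.$$

Condition on a typical value of $\mathcal U$. Limits of linear combinations of a Gaussian family are jointly Gaussian with it. The first limit allows us to adjoin every $Y_j$ to the family, and the second every $g_{l1}$. We may then adjoin $K(U_1,U_j)=\sum_l\rho_l\phi_l(U_j)g_{l1}$, and hence every $\varepsilon_{1j}$. Since $U_1$ is independent of $\mathcal U$, the $g_{l1}$ are i.i.d. $N(0,1)$.

The variables $\varepsilon_{12}$ and $\varepsilon_{13}$ are uncorrelated given $\mathcal U$, so they are also independent given $\mathcal U$. For rational $s$, put
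$$h(x,y)=E(e^{is\varepsilon_{12}}\mid U_1=x,U_2=y),\qquad h_0(x,y)=h(x,y)-\int h(x',y)dx'.$$
The independence just proved says that
$$\int h_0(x,y)\overline{h_0(x,y')}\,dx=0\quad\text{for almost every }(y,y').$$
The operator $H_0$ with kernel $h_0$ thus satisfies $H_0^*H_0=0$, so $h_0=0$. Hence $h$ does not depend on $x$. Being symmetric, it is constant.

We conclude that the $\varepsilon_{ij}$, $i<j$, are i.i.d. $N(0,\sigma^2)$ for some $\sigma\ge0$, and independent of $(U_i)$.

*Step 4. Moments of the diagonal.* Define the i.i.d. variables
$$w_i=A_{ii}-2\alpha(U_i)-\sum_l\rho_l(g_{li}^2-1).$$
Write $g_l(a)=\sum_ia_ig_{li}$. For every unit contrast $a$,
$$A(a,a)=\sum_l\rho_l\{g_l(a)^2-1\}+\sum_{i\ne j}a_ia_j\varepsilon_{ij}+\sum_ia_i^2w_i.\tag{A.3}$$
The first two sums have finite moments of all orders.

Take $a=(1,1,-1,-1)/2$ and $a'=(1,-1,1,-1)/2$. The $w_i$ cancel in $A(a,a)-A(a',a')$, so this difference has all moments. By (R), it has the same law as $A(u,u)-A(v,v)$, where $u=(e_1-e_2)/\sqrt2$ and $v=(e_3-e_4)/\sqrt2$. It follows from (A.3) that $w_1+w_2-w_3-w_4$ has all moments. By independence, so does $w_1$.

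*Step 5. The law of the diagonal.* Let $b=(e_7-e_8)/\sqrt2$ and fix $s\in\mathbb R$. For a unit contrast $a$ on $\{1,2,3\}$, define
$$\Psi_a=E\bigl[\exp\{isA(a,a)+iA(a,b)\}\mid U_7,U_8\bigr].$$
Let $\tilde a$ be another such contrast, and let $\tilde a'$ be its copy on $\{4,5,6\}$. Conditional independence gives
$$E(\Psi_a\overline{\Psi_{\tilde a}})=E\exp\bigl[is\{A(a,a)-A(\tilde a',\tilde a')\}+i\{A(a,b)-A(\tilde a',b)\}\bigr].$$
The contrasts $a,\tilde a',b$ are orthonormal and use at most eight indices. By (R), the right side depends on neither $a$ nor $\tilde a$. Therefore $E|\Psi_a-\Psi_{\tilde a}|^2=0$.

By Step 3, $\Psi_a=e^{-\sigma^2/2}F_a(k)$ at $k=(\rho_lg_l(b))_l$, where
$$F_a(k)=E\exp\Bigl\{isA(a,a)+i\sum_lk_lg_l(a)\Bigr\}.$$
The function $F_a$ is continuous on the $\ell^2$ space indexed by the weights, and $(\rho_lg_l(b))_l$ has full support in that space. Hence $F_a=F_{\tilde a}$ for every $s$. In other words, the joint law of $A(a,a)$ and $(g_l(a))_l$ does not depend on $a$.

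Subtract the first sum in (A.3), which is a fixed function of $(g_l(a))_l$. The second sum is independent of the remaining variables and is normal with variance $2\sigma^2(1-\sum a_i^4)$. Since $\sum a_i^4=1/2$ on $R_3$, its characteristic function can be cancelled. Let $y_i=\sum_lk_lg_{li}$ for any finitely supported $k$. We have shown that
$$\Bigl(\sum_{i=1}^3a_i^2w_i,\ \sum_{i=1}^3a_iy_i\Bigr)\quad\text{has the same law for all }a\in R_3 .$$

Let $\kappa_{r,j}$ be the joint cumulant of order $(r,j)$ of $(w_1,y_1)$. Then $\kappa_{r,j}\sum_ia_i^{2r+j}$ is constant on $R_3$. Compare $(1,-1,0)/\sqrt2$ with $(2,-1,-1)/\sqrt6$. Their $d$th power sums differ for odd $d\ge3$. For $d=2m$, they agree only if $2\cdot3^m=4^m+2$, that is, only if $m=1$ or $2$. Thus
$$\kappa_{r,j}=0\quad\text{unless}\quad 2r+j\in\{1,2,4\}.$$
Marcinkiewicz's theorem, applied to linear combinations, shows that $(w_1,y_1)$ is bivariate normal. Also $\kappa_{1,1}=0$. As $k$ was arbitrary, $w_1$ is normal and independent of $(g_{l1})_l$.

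Now (A.3) gives, for any unit contrast $a$,
$$\mathrm{Var}\{A(a,a)\}=2\sum_l\rho_l^2+2\sigma^2+\{\mathrm{Var}(w_1)-2\sigma^2\}\sum_ia_i^4 .$$
On $R_4$, the sum $\sum a_i^4$ takes both the values $1/2$ and $1/4$. So (R) forces $\mathrm{Var}(w_1)=2\sigma^2$. Put $\gamma=E(w_1)$. The $\varepsilon_{ij}$ and $w_i-\gamma$ together form $\sigma G$, independently of the $g_{li}$. This proves the representation.

Finally, suppose that $A^{[8]}$ is invariant under all orthogonal conjugations. Then $A_{12}\overset d=A(u,v)\in L^2$, so $\alpha\in L^2$. Changing the sign of $e_2$ gives
$$0=E(A_{12}A_{13})=E\{\alpha(U_1)+E\alpha(U_1)\}^2 .$$
Hence $\alpha=0$ almost everywhere. ∎

**Proofs of Theorem 2.1 and Corollary 2.1.** Corners of (2.2) are orthogonally invariant, which proves sufficiency.

For necessity, extend the sample to an infinite i.i.d. sequence and define
$$A^{(p)}_{ij}=\frac{b_p-\|x_i-x_j\|^2/2}{c_p}\quad(i\neq j),\qquad A^{(p)}_{ii}=0 .$$
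For every $N$, centering the leading $N\times N$ corner of $A^{(p)}$ gives $M_{N,p}$. Also
$$A^{(p)}_{12}=-\tfrac12(e_1-e_2)^TM_{n,p}(e_1-e_2).$$
By (C) and exchangeability, the arrays $A^{(p)}$ are tight in the product topology. Every subsequential limit is exchangeable and dissociated, and its centered corner of order eight is round. Theorem 2.2 applies, and centering removes the terms involving $\alpha$.

For $a\in R_n$, we obtain
$$Ee^{is\,a^TMa}=e^{i\gamma s-\sigma^2s^2}\prod_le^{-i\rho_ls}(1-2i\rho_ls)^{-1/2}.$$
The logarithmic derivative of this function is meromorphic. Its poles and residues determine the weights with their multiplicities, and then $\gamma$ and $\sigma$ are determined as well. All subsequential limits therefore have the same parameters, which gives convergence for every $N$.

For Corollary 2.1, use the array $(x_i^Tx_j-b_p\delta_{ij})/c_p$ and the last assertion of Theorem 2.2. ∎

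**Proof of Proposition 2.1.** Average a bounded continuous function over all ordered $n\times n$ principal submatrices of $A^{[p]}$. By dissociation, the variance of this average is $O(1/p)$. Using countably many test functions, we can therefore choose deterministic symmetric $p\times p$ matrices $B_p$ whose randomly selected $n\times n$ principal submatrices converge in law to $A^{[n]}$, for every $n$.

Put $b_p=p(1+\|B_p\|_{\rm op})$ and $c_p=1$. The matrix $b_pI_p+B_p$ is the Gram matrix of $p$ vectors in $\mathbb R^p$. Let the population be uniform on these vectors. With probability tending to one, $n$ draws are distinct, which gives the stated limit.

The $p-1$ nonzero eigenvalues of $\Sigma$ are $(b_p/p)\{1+O(1/p)\}$, and $\|x_1-\mu\|^2=b_p\{1+O(1/p)\}$ uniformly. Thus (A-i) and (A-ii) hold. ∎

**Proof of Theorem 3.1.** Put $r_{lp}=\lambda_l/c_p$, so that $\sum_lr_{lp}^2\le C$ for a constant $C$. This time use
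$$A^{(p)}_{ij}=\sum_lr_{lp}z_{li}z_{lj}-\delta_{ij}b_p/c_p,$$
whose centered corners are again $M_{N,p}$. The off-diagonal entries are bounded in $L^2$. By (C), $A^{(p)}_{11}+A^{(p)}_{22}$ is then tight. Its two terms are i.i.d., so each is tight.

From any subsequence, extract a further one along which $r_{lp}\to r_l$ for every $l$, and along which the array converges jointly with the scores for which $r_l>0$. Apply (2.1) with these scores attached to the diagonal entries. Their limits have the form $\zeta_l(U_i)$. By (D), the $\zeta_l$ are orthonormal with mean zero.

Let $W$ be the conditional mean kernel of the limit array, as in Step 2. We claim that
$$W=\sum_lr_l\,\zeta_l\otimes\zeta_l .\tag{A.4}$$
Fix $L$ no larger than the number of positive $r_l$, and put $R_{ij}=\sum_{l>L}r_{lp}z_{li}z_{lj}$. As an integral kernel on the population, $R$ has operator norm $r_{L+1,p}$ and Hilbert–Schmidt norm at most $C^{1/2}$. Let $\tau_m(x)=\max\{-m,\min(x,m)\}$, and let $T$ be the operator with kernel $\tau_m(R)$. Then
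$$\bigl|E\{R_{12}\,\tau_m(R_{23})\,\tau_m(R_{34})\,\tau_m(R_{41})\}\bigr|=|\mathrm{tr}(RT^3)|\le r_{L+1,p}\,C^{3/2}.$$
The product inside the expectation is uniformly integrable, so the bound passes to the limit array.

In that array, the conditional mean kernel of the remainder is $K_L=W-\sum_{l\le L}r_l\zeta_l\otimes\zeta_l$. The conditional mean kernel of its truncation tends to $K_L$ in $L^2$ as $m\to\infty$. Hence
$$\mathrm{tr}(K_L^4)\le r_{L+1}C^{3/2}.$$
Letting $L$ exhaust the positive $r_l$ proves (A.4).

In the proof of Theorem 2.2 we therefore have $K=W$, $\alpha=0$ and $\rho_l=r_l$, and we may take $\phi_l=\zeta_l$. Step 3 shows that the limiting scores are i.i.d. $N(0,1)$. Fatou's lemma bounds $E(A_{12}^2)=\sigma^2+\sum\rho_l^2$ by the lower limit of $\mathrm{tr}(\Sigma^2)/c_p^2$ along the subsequence. The parameters are unique by Theorem 2.1, so all the conclusions hold along the full sequence. ∎

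**Proof of Corollary 3.1.** Here $\mathrm{tr}(\Sigma^2)/c_p^2\to1$. If $M$ is round, Theorem 3.1 gives $\rho_1=1$, no other weight, $\sigma=0$, and condition 1. In every joint limit from the preceding proof, $A_{11}=\gamma+\zeta_1(U_1)^2-1$. Hence $A^{(p)}_{11}-z_{11}^2\to\gamma-1$ in probability, which is condition 2.

Conversely, (A-iii) gives $\sum_{l\ge2}\lambda_lz_{li}z_{lj}/\lambda_1\to0$ in $L^2$ for $i\ne j$. Conditions 1 and 2 then imply $M\overset d=P_n(gg^T+cI_n)P_n$ for a constant $c$, with $g\sim N_n(0,I_n)$. This matrix is round.

The NR estimator is the largest eigenvalue on $\mathbf 1_n^\perp$ minus the average of the other $n-2$. This functional is continuous, positively homogeneous, and unchanged by adding multiples of $P_n$. Therefore
$$(n-1)\tilde\lambda_1/\lambda_1\Rightarrow\|P_ng\|^2\sim\chi^2_{n-1}.\qquad ∎$$

**Proof of Proposition 4.1.** Put $z_l=(z_{l1},\dots,z_{ln})^T$. The Lindeberg theorem applies to $\sum_l\lambda_l(z_lz_l^T-I_n)/c_p$. Thus $M$ is centered Gaussian, and for symmetric $B$ with $B\mathbf 1_n=0$,
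$$\mathrm{Var}\{\mathrm{tr}(BM)\}=2\,\mathrm{tr}(B^2)+\kappa\sum_iB_{ii}^2 .$$
If $\kappa=0$, this depends only on the spectrum of $B$, so $M$ is round. If $n\ge4$, take $B=aa^T$ with $a\in R_n$ and $\sum a_i^4$ equal to $1/2$ or $1/4$. The two variances differ unless $\kappa=0$.

For $n=3$, let the eigenvalues of $B$ on $\mathbf 1_3^\perp$ be $m\pm d$. The vectors $P_3e_i$ have squared length $2/3$ and mutual angles $2\pi/3$. Hence $B_{ii}=\frac23\{m+d\cos(\vartheta+4\pi i/3)\}$ for some $\vartheta$, and
$$\mathrm{Var}\{\mathrm{tr}(BM)\}=\Bigl(4+\frac{4\kappa}{3}\Bigr)m^2+\Bigl(4+\frac{2\kappa}{3}\Bigr)d^2 .$$
This is free of $\vartheta$, so $M$ is round. Since $\kappa\ge-2$, the two eigenvalues of $M$ on $\mathbf 1_3^\perp$ are almost surely distinct. The eigenvector statement follows from the continuous mapping theorem.

A Gaussian matrix of the form $P_3\Gamma^{[3]}P_3$ has no weights, by the characteristic function in the proof of Theorem 2.1. For such a matrix, the variance above is proportional to $m^2+d^2$. This requires $\kappa=0$. ∎
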